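# The leading constant of decoding power in the node model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grover, Woyach and Sahai showed that a decoder built from processing elements (PEs) of connectivity $\zeta$ needs about $\log_{\zeta-1}\ln(1/P_e)$ iterations to reach bit-error probability $P_e$. Known decoders with PEs of bounded size match the resulting power bound only up to a constant factor. This paper studies that factor as $P_e\to0$, at any fixed positive rate below capacity, on binary-input channels with finitely many outputs and positive transition probabilities. As in their model, wires and encoding are not charged.

We show that 1) their bound is asymptotically exact, even if the energy of a PE grows arbitrarily fast with its memory and message alphabet; 2) if messages are limited to $Q$ symbols and the input and output PEs keep one port free, the minimum energy per channel use is asymptotic to a constant times $\ln\ln(1/P_e)$, and in units of one storage PE this constant depends only on $Q$ and $\zeta$; and 3) the cost of limiting the messages is $O(1/Q)$ dB. For $\zeta=4$ it is at most 2.01 dB with one-bit messages and 0.18 dB with four-bit messages.

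## I. Introduction

Von Neumann's theory of reliable computation [1] and Gallager's low-density parity-check (LDPC) codes [2] appeared within a decade of each other, and both suppress errors by repeated local voting. As long as transmission dominated the energy budget, the exact number of votes mattered little. On short links the decoder can consume as much as the transmitter, and every round of voting has to be paid for.

Grover, Woyach and Sahai [3] made this cost precise. Their decoder is a network of PEs, each wired to at most $\zeta$ others and each consuming energy $E_{node}$ per iteration. A code of length $m$ needs $m$ PEs just to hold the channel outputs. Each decoded bit must also hear from a number of outputs proportional to $\ln(1/P_e)$. The decoding energy is therefore at least
$$(1-o(1))\,E_{node}\,m\log_{\zeta-1}\ln(1/P_e).\tag{1}$$
For $\zeta=4$ they report numerically that a rate-$1/4$ LDPC code with one-bit messages is about 4.8 dB above their bound. They ask how much of the bound's optimism comes from its derivation, noting that the regular codes with the right order of growth stay away from capacity.

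Subsequent work settled the order of growth. Ganesan, Grover, Rabaey and Goldsmith [4] proved that regular LDPC codes of variable degree at least four attain $\Theta(\ln\ln(1/P_e))$ under Gallager-B decoding. They also showed that degree three does not, so the 4.8 dB figure is only a numerical benchmark. Expander codes [5]–[8] give the same order at every rate below capacity, with a constant that includes the cost of their local decoders. Models that charge for wires have different scaling laws [9], [10], recently matched up to polylogarithmic factors by Blake [11]. None of these results identifies the constant in (1).

Can that constant be attained? If a PE of unlimited size still costs $E_{node}$, it can: flood all outputs through a graph of small diameter, and let every PE decode the whole block. The question has content when large PEs are expensive or wide messages are forbidden. Two obstacles then appear. First, a decoder needs PEs beyond the $m$ that hold the outputs, and any constant fraction of extra PEs changes the constant. Second, an LDPC decoder spends every other iteration at check nodes, where messages do not gain reliability.

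This paper removes both obstacles. Section II states the results and proves the lower bounds. It reduces the question to a voting problem that involves no channel and no rate. Section III turns a good voting network into a fast decoder for a high-rate code, at the price of a large constant factor in hardware. Section IV removes that factor by sharing the hardware among many codewords that start decoding at staggered times. Decoder effort has been shared through buffering before [16]. Here the sharing must cost only an additive constant in time, for every error pattern within the decoding radius. In the final decoder, all but an arbitrarily small fraction of the PEs are plain shift registers.

## II. The minimum decoding power of a point-to-point link

### A. Models, definitions and problem formulation

*1) Channel and code.* The channel is memoryless, with binary input, finite output alphabet $\mathcal Y$, and all transition probabilities at least $w>0$. This covers the binary symmetric channel (BSC). It also covers the Gaussian channel with antipodal signals and an output quantized into finitely many intervals. We fix a rate $R$ with $0<R<C$, where $C$ is the capacity. A code maps $k\ge Rm$ uniform message bits to $m$ channel inputs, and $P_e$ is the average bit-error probability.

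*2) A VLSI model of decoding.* A *network* is a graph of maximum degree $\zeta\ge3$ whose vertices are finite-state PEs. In each iteration a PE sends a symbol on each of its wires, and then updates its state from the symbols it receives. Its rules may depend on the PE and on the iteration number. A PE has *type* $(s,Q)$ if it has $s$ bits of state and its messages come from an alphabet of size $Q\ge2$.

In a *decoder*, $m$ distinct PEs start with the channel outputs and all other PEs start in a fixed state. After $l$ iterations, $k$ distinct message PEs hold the decoded bits. One PE may play both roles. The decoder has *free ports* if every channel-output PE and message PE has at most $\zeta-1$ wires. This amounts to counting the wire that loads or reads such a PE toward its connectivity.

Let $s_0=\lceil\log_2|\mathcal Y|\rceil$. A *cell* is an $s_0$-bit shift register with two wires, which in each iteration either holds or shifts by one position. It has type $(s_0,2)$.

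*3) Power consumption.* A PE of type $(s,Q)$ consumes energy $E(s,Q)$ in every iteration, whether or not it is doing anything. The *price function* $E$ is positive, finite and nondecreasing in both arguments, and is otherwise arbitrary. The model of [3] is the case of constant $E$. Put $E_{node}=E(s_0,2)$ and define the normalized decoding energy
$$\mathcal E=\frac{l}{mE_{node}}\sum_{\text{PEs }v}E(s_v,Q_v).$$
Every channel-output PE costs at least $E_{node}$, so $\mathcal E\ge l$. The total power of [3] is $P_T+\gamma\mathcal E$. Here $P_T$ is the transmit power, and $\gamma$ is $E_{node}$ times the number of channel uses per second, times the weight given to the decoder.

Let $\mathcal E^*(P_e)$ be the infimum of $\mathcal E$ over all codes and decoders with error probability at most $P_e$. Let $\mathcal E_Q^*(P_e)$ be the same infimum over decoders with $Q$-ary messages and free ports.

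*4) Restorers.* The following voting network is a version of von Neumann's restoring organ [1]. A *leaf* is a PE with one wire.

**Definition 1.** A $(t,h)$-*restorer* is a network with $Q$-ary messages and with $M$ input leaves and $M$ output leaves, for some $M\ge1$. Each input leaf starts with a bit. For every output leaf $o$ and bit $a$, if at most $t$ inputs within distance $h$ of $o$ differ from $a$, then $o$ must hold $a$ after $h$ iterations.

Let $t_Q(h)$ be the largest $t$ for which a $(t,h)$-restorer exists, or zero if there is none, and put
$$\lambda=\lambda(Q,\zeta)=\limsup_{h\to\infty}t_Q(h)^{1/h}.$$
A ball of radius $h$ contains at most $3(\zeta-1)^h\le\zeta^{h+1}$ PEs. An output must have more than $t$ inputs within distance $h$, so $\lambda\le\zeta-1$.

In our constructions, networks are joined at their leaves and are reset before each use. Copying, XOR, OR and switching between wires are done by binary trees. These need only degree three, constant memory and one-bit messages.

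### B. The leading term of decoding power

The channel, the rate, $\zeta$ and the price function are fixed throughout and satisfy the assumptions above.

**Theorem 1.** The bound (1) is asymptotically exact:
$$\lim_{P_e\to0}\frac{\mathcal E^*(P_e)}{\ln\ln(1/P_e)}=\frac1{\ln(\zeta-1)}.$$

**Theorem 2.** For decoders with $Q$-ary messages and free ports,
$$\lim_{P_e\to0}\frac{\mathcal E_Q^*(P_e)}{\ln\ln(1/P_e)}=\frac1{\ln\lambda(Q,\zeta)}.$$
In particular, the limit exists and does not depend on the channel, the rate or the price function. Moreover,
$$\zeta-1-\frac{\zeta-2}{Q}\le\lambda(Q,\zeta)\le\zeta-1.\tag{2}$$

Both upper bounds come from one construction. The order of its quantifiers matters: the type of the helper PEs is fixed before their number is made small.

**Theorem 3.** For every $Q\ge2$ and $\epsilon>0$ there is an $s$ with the following property. For every $\eta>0$ there are $\beta>0$ and an integer $m_1$ such that, for every sufficiently large multiple $m$ of $m_1$, some code of length $m$ and rate at least $R$ has a decoder that

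- consists of $m$ cells, which include all channel-output and message PEs, and at most $\eta m$ helper PEs of type $(s,Q)$;
- runs for at most $(1+\epsilon)\log_\lambda m$ iterations; and
- has block-error probability at most $e^{-\beta m}$.

### C. Lower bounds on the number of iterations

If a decoded bit is rarely wrong, then for a typical received word it survives many changes to the channel outputs. Switching between two such words, coordinate by coordinate, turns the decoder into a restorer. The first step is a change of measure on the decoding neighborhood, in the spirit of [3].

**Lemma 1.** Suppose a decoder runs for $l$ iterations and has error probability at most $P_e\le1/8$. Put
$$t=\left\lfloor\frac{\ln(1/(8P_e))}{\ln(\zeta^{l+1}|\mathcal Y|/w)}\right\rfloor.\tag{3}$$
Then $t\le3(\zeta-1)^l$. If the decoder has $Q$-ary messages and free ports, then also $t\le t_Q(l+c_0)$, where $c_0$ depends only on $R$.

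*Proof.* Let $u$ be the message and $y$ the received word. Call bit $i$ *fragile* if changing at most $t$ outputs within distance $l$ of its message PE can make its estimate differ from $u_i$.

Condition on $u$ and consider only the outputs in this neighborhood. Two output patterns that differ in at most $t$ places have probabilities within a factor $w^{-t}$. Each pattern is that close to at most $(\zeta^{l+1}|\mathcal Y|)^t$ patterns. So the probability that $i$ is fragile is at most $(\zeta^{l+1}|\mathcal Y|/w)^t$ times the probability that it is decoded wrongly. Averaged over $i$, this is at most $1/8$.

Draw two independent pairs $(u,y)$ and $(u',y')$. Call $i$ *good* if $u_i\ne u_i'$ and $i$ is fragile in neither pair. The expected fraction of good bits is at least $1/2-2/8$, so we can fix two pairs with at least $k/4$ good bits. The words $y$ and $y'$ differ in more than $t$ places in the neighborhood of a good bit. This proves the first claim.

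For the second claim, attach a new PE to each free port that is needed, and give the $j$th channel-output PE an input leaf through it. On input $0$ the channel-output PE loads $y_j$, and on input $1$ it loads $y'_j$. Run the decoder. Each good message PE then sends its estimate, XORed with $u_i$, to $\lceil4/R\rceil$ output leaves. This gives at least $m$ output leaves, of which we keep $m$. By the definition of a good bit, the result is a $(t,l+c_0)$-restorer. ∎

The denominator of (3) is $O(l+1)$, and $t_Q(h)=O(\mu^h)$ for every $\mu>\lambda$. Since $\mathcal E\ge l$, Lemma 1 proves the lower bounds in Theorems 1 and 2.

### D. Short messages can restore at nearly the full speed of the network

Information spreads fastest in a $\zeta$-regular graph, but such a graph has no room for leaves. We make room at sparse locations.

Let $H$ be $\zeta$-regular and let $r\ge1$. Choose a maximal set of edges such that endpoints of different chosen edges are at distance at least $r$. Insert a new PE in the middle of each chosen edge. Join it to a second new PE that carries one input leaf and one output leaf. We call this *tapping* $H$. It has two properties.

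**(T1)** By maximality, every vertex of $H$ is within distance $r$ of an endpoint of a chosen edge. Each chosen edge is that close to at most $2\zeta^{r+1}$ vertices.

**(T2)** A path of length $d$ in $H$ uses at most $d/r+1$ chosen edges. So if two chosen edges have endpoints at distance $d$ in $H$, their leaves are at distance at most $(1+1/r)d+7$.

**Lemma 2.** For every $\epsilon>0$ and all large $B$ there is a network of $O_\epsilon(B)$ PEs of type $(1,2)$, with $B$ input leaves and $B$ output leaves, that delivers the OR of the inputs to every output within $(1+\epsilon)\log_{\zeta-1}B$ iterations.

We call this network a *flooder*.

*Proof.* Bollobás and Fernandez de la Vega [17] showed that, for fixed $\zeta\ge3$ and even $n\to\infty$, almost every $\zeta$-regular graph on $n$ vertices has diameter $(1+o(1))\log_{\zeta-1}n$. Take $r>1/\epsilon$ and tap such a graph with $n=2\zeta^{r+1}B$. By (T1) there are at least $B$ taps, and we use $B$ of them. All PEs other than the inputs start at zero. In each iteration every PE takes the OR of its own bit and its neighbors' bits. The time bound follows from (T2). ∎

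Kanoria and Montanari [12] studied voting on a tree with branching factor $b$ and a single root. With $Q$-ary messages they obtained a growth factor of $b(1-1/Q)$ per level. The following protocol adapts their quantized voting to networks with many outputs, and it carries rounding losses forward to later iterations.

*Proof of the lower bound in (2).* Tap a $\zeta$-regular graph of girth greater than $2h$, which exists by [18]. For a directed wire $e=(u,v)$, write $f\to e$ if $f=(z,u)$ with $z\ne v$. Let $x_u^a=1$ if $u$ is an input leaf holding $a$, and $x_u^a=0$ otherwise.

Let $N_e^a(i)$ count the non-backtracking walks of length at most $i$ that start at an input holding $a$ and end with $e$. Then $N_e^a(0)=0$ and
$$N_e^a(i)=x_u^a+\sum_{f\to e}N_f^a(i-1).$$
By the girth condition, these walks start at distinct inputs when $i\le h$. Write $N_e=N_e^0+N_e^1$ and $x_u=x_u^0+x_u^1$.

Both ends of $e$ maintain two tallies $c_e^0$ and $c_e^1$, initially zero. In iteration $i$, the sender computes the backlogs
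$$b^a=x_u^a+\sum_{f\to e}c_f^a(i-1)-c_e^a(i-1),\qquad \bar b=b^0+b^1.$$
It sends a symbol $j\in\{0,\dots,Q-1\}$ with $j\bar b/Q\le b^1\le(j+1)\bar b/Q$. Both ends then add $j\bar b/Q$ to $c_e^1$ and $(Q-1-j)\bar b/Q$ to $c_e^0$.

We check by induction that this is well defined. Each tally grows by a nonnegative amount that is at most its backlog. So the backlogs stay nonnegative, and $c_e^a(i)\le N_e^a(i)$. With $\pi=1-1/Q$, the sum $W_e=c_e^0+c_e^1$ satisfies
$$W_e(i)=(1-\pi)W_e(i-1)+\pi\Big(x_u+\sum_{f\to e}W_f(i-1)\Big).$$
Hence $W_e$ and $\bar b$ do not depend on the input values, and the receiver knows $\bar b$ in advance. A PE need only store its input and its message history, so it has finitely many states. Comparing the recursions for $W_e$ and $N_e$ gives
$$W_e(h)=\sum_{d=0}^h\binom hd\pi^d(1-\pi)^{h-d}N_e(d).$$

Now let $e$ enter an output leaf. A ball of radius $d'\le h$ in $H$ has at least $(\zeta-1)^{d'}$ vertices. By (T1) and (T2), at least $(\zeta-1)^{d'}/(2\zeta^{r+1})$ inputs lie within distance $(1+1/r)d'+r+8$ of the output. Thus $N_e(d)\ge c_1\mu^d-1$ for $0\le d\le h$, where $\mu=(\zeta-1)^{r/(r+1)}$ and $c_1>0$ depends only on $r$ and $\zeta$. It follows that
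$$W_e(h)\ge c_1(1-\pi+\pi\mu)^h-1.$$

The output leaf chooses a bit with the largest tally. That bit is held by at least $W_e(h)/2$ inputs within distance $h$. So $t_Q(h)\ge W_e(h)/2-1$, and $\lambda\ge1-\pi+\pi\mu$. Letting $r\to\infty$ proves (2). ∎

### E. Numerical evaluation

How much do short messages cost? By Theorem 2, the limiting gap from (1) is $10\log_{10}\big(\ln(\zeta-1)/\ln\lambda\big)$ dB. For $\zeta=4$, the value used in [3], inequality (2) gives the following. The figures hold at every fixed rate below capacity.

| Bits per message | $\lambda$ is at least | Limiting gap is at most |
|---|---|---|
| 1 | 2 | 2.01 dB |
| 2 | 2.5 | 0.79 dB |
| 3 | 2.75 | 0.36 dB |
| 4 | 2.875 | 0.18 dB |

## III. An isolated codeword

We first minimize the number of iterations, allowing any constant number of PEs per bit. Almost all the time must be spent voting and almost none computing parities. Each bit therefore needs far more parity checks than each check has members. Finite geometries provide this at high rate.

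### A. Local codes and graphs

Let $q=2^a$. Let $\mathcal A(q,\nu)$ be the code of binary words indexed by $\mathbb F_q^\nu$ whose sum on every affine line is zero. This is a Euclidean-geometry code [13]. The next fact and its proof come from Guo, Kopparty and Sudan [14].

**Lemma 3 (from [14]).** For fixed $\nu\ge2$, the rate of $\mathcal A(q,\nu)$ tends to one as $a\to\infty$.

*Proof.* The parity-check matrix has the same rank over $\mathbb F_2$ and $\mathbb F_q$. So it suffices to show that almost all monomials $\prod_ix_i^{d_i}$, with $0\le d_i<q$, sum to zero on every line.

On a line with parameter $\tau$, such a monomial is a combination of powers $\tau^{e_1+\dots+e_\nu}$. By Lucas's theorem, the binary ones of $e_i$ lie among those of $d_i$. A power of $\tau$ has nonzero sum over $\mathbb F_q$ only if its exponent is a positive multiple of $q-1$.

Put $g=\lceil\log_2\nu\rceil+1$, and suppose all the $d_i$ vanish in the same $g$ consecutive binary positions. Rotate the $a$ digits of every $e_i$ so that these positions become the most significant. This multiplies $\sum e_i$ by a power of two modulo $q-1$, and it keeps a positive sum positive. The rotated sum is less than $q/2$, so $\sum e_i$ is not a positive multiple of $q-1$. The fraction of monomials with no such positions is at most $(1-2^{-\nu g})^{\lfloor a/g\rfloor}$, which tends to zero. ∎

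We also need a standard expansion property.

**Lemma 4.** Let $D\ge2$ and $\alpha=1/(62D^2)$. For every $n$ there is a $D$-regular bipartite multigraph with $n$ vertices on each side and the following property. If $t\ge4$ and $S$ is a set of at most $\alpha n$ vertices on one side, then at most $4|S|/t$ vertices have more than $t$ edges to $S$.

*Proof.* Take the union of $D$ independent random perfect matchings. For $1\le u\le2\alpha n$, the probability that some $u$ vertices span at least $2u$ edges is at most
$$\binom{2n}{u}\binom{Du}{2u}\Big(\frac un\Big)^{2u}\le\Big(\frac{e^3D^2u}{2n}\Big)^u\le3^{-u}.$$
These probabilities sum to less than one, so some graph has no such set.

In that graph, let $S$ be nonempty and let $S'$ be the set of vertices with more than $t$ edges to $S$. Every $S''\subseteq S'$ with $|S''|\le|S|$ satisfies $t|S''|<2(|S|+|S''|)\le4|S|$. Since $t\ge4$, this excludes $|S''|=|S|$. So $|S'|<|S|$, and we may take $S''=S'$. ∎

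The *Tanner code* [5] of such a graph places bits on the edges and requires the bits at each vertex to form a word of a local linear code. If the local rate is at least $1-\rho$, the Tanner code has rate at least $1-2\rho$.

### B. High-rate codes can be decoded at the speed of the best restorer

Hemenway, Ostrovsky and Wootters [15] used Tanner codes with geometric local codes for local correction. We use the same family with Zémor's alternating decoder [7], and implement each local step with restorers.

**Lemma 5.** For all $\epsilon,\rho>0$ there are $\delta>0$, $K$ and $s$ such that the following holds for infinitely many $B$. There is a binary linear code of length $B$ and rate at least $1-\rho$, together with a network of at most $KB$ PEs of type $(s,Q)$, with $B$ input leaves and $B$ output leaves. The network maps every word within distance $\delta B$ of a codeword to that codeword in at most $(1+\epsilon)\log_\lambda B$ iterations.

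We call this network a *corrector*.

*Proof.* Fix a small $\epsilon'>0$ and put $\nu=1+\lceil3\log_2\zeta/\epsilon'\rceil$. For arbitrarily large $h$ there is a $(t,h)$-restorer with $t\ge\lambda^{(1-\epsilon')h}$. Take one, with $M$ inputs, and set $q=2^{\lceil\epsilon'h\rceil}$ and $D=q^\nu$. If $h$ is large, then $t>4$ and $\mathcal A(q,\nu)$ has rate at least $1-\rho/2$.

Lines in $\mathbb F_q^\nu$ have at least $q^{\nu-1}\ge\zeta^{2h+1}$ directions. By greedy coloring, assign a direction $d(i)$ to each input $i$ of the restorer so that inputs within distance $2h$ of each other get different directions.

*One voting stage.* Represent the bit at a point $p\in\mathbb F_q^\nu$ by a *bundle* $z_{p,1},\dots,z_{p,M}$. Relative to a given codeword, the bundle is *right* if all its entries equal the codeword's bit at $p$. Give each point $p$ its own copy of the restorer, whose $i$th input is
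$$\bigoplus_{p'}z_{p',i},\tag{4}$$
where $p'$ ranges over the other points of the line through $p$ in direction $d(i)$. The $M$ outputs form the new bundle at $p$.

Each sum (4) has $q-1$ terms, and each $z_{p',i}$ appears in $q-1$ sums. Binary trees therefore compute all the sums in $2\log_2q+O(1)$ iterations. The whole stage takes $(1+2\epsilon')h+O(1)$ iterations, with an absolute implied constant.

Suppose at most $t$ bundles are wrong, and fix one output of the restorer at $p$. The inputs within distance $h$ of it have different directions, so their lines meet only at $p$. Each wrong bundle can spoil at most one of these inputs, and an unspoiled input equals the codeword's bit at $p$. The output is therefore correct. Thus **every new bundle is right**.

*Iterating the stage.* Take the Tanner code with local code $\mathcal A(q,\nu)$ on the graph of Lemma 4. Its length is $B=Dn$ and its rate is at least $1-\rho$. Place a voting stage at each vertex, and wire its output bundle on each edge to the input at the other endpoint. Copy each received bit into a bundle, and let the two sides act alternately. The size is at most $KB$, and neither $K$ nor the type of the PEs depends on $n$.

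Put $\delta=\alpha/D$. Initially every wrong bundle touches a set $S_0$ of at most $\alpha n$ vertices on the side that acts second. Let $S_j$ be the set of vertices with more than $t$ edges to $S_{j-1}$. After stage $j$, every wrong bundle touches $S_j$. Lemma 4 gives $|S_j|\le(4/t)^j\alpha n$, so all bundles are right after $\lceil\log_{t/4}n\rceil$ stages. Output one entry of each bundle. The number of iterations is at most
$$\frac{(1+2\epsilon')h+O(1)}{(1-\epsilon')h\ln\lambda-\ln4}\,\ln B$$
plus a term independent of $B$. Choose $\epsilon'$ small, then $h$ large, then $B$ large. ∎

## IV. A collection of codewords

A corrector is fast, but it has $K$ PEs per bit, and all of them are charged. After a few rounds of an expander decoder, however, almost no vertex has work left. We give the idle hardware to other codewords. Those that start earlier have priority, and their remaining work is so sparse that it does not slow the later ones.

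### A. System model for a collection of codewords

Take a code and corrector of length $B$ from Lemma 5, with $t_B=\lfloor\delta B\rfloor>8$. Let $G$ be the graph of Lemma 4 with degree $B$. From now on, $n$ and $\alpha$ refer to $G$. Let $\mathcal T$ be the resulting Tanner code, and write $\Gamma(S)$ for the set of neighbors of $S$ in $G$.

We decode $L^2$ words of $\mathcal T$, arranged in $L$ *classes* of $L$ words each. Every edge thus holds one $L$-bit *symbol* per class. A vertex has only $L$ correctors, enough for one class at a time. It *serves* a class by applying them to that class's symbols on its edges. If at most $t_B$ of those symbols are wrong, service makes them all right.

Decoding proceeds in rounds. The active side $V_j$ in round $j$ is the left side for odd $j$ and the right side for even $j$. Fix integers $A,\Delta\ge1$. Class $c\in\{1,\dots,L\}$ takes part in the rounds $j>j_c$, where $j_c=(c-1)\Delta$, under these rules.

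1. In round $j$, a set $U_j^c\subseteq V_j$ of vertices *requests* class $c$. Each vertex serves the smallest class it requests and *refuses* the other classes it requests.
2. An edge is *flagged* for $c$ in round $j$ if its active endpoint refused $c$ or changed the class-$c$ symbol on that edge. Let $F_j^c$ be the set of vertices in $V_j$ that touch an edge flagged for $c$ in round $j-1$ or $j$.
3. The requests are
$$U_j^c=\begin{cases}V_j,&j_c<j\le j_c+A+1,\\ \Gamma^A(F_{j-A}^c),&j\ge j_c+A+2.\end{cases}$$

Requests use information that is $A$ rounds old. This will let the hardware compute them while decoding continues.

### B. Sharing costs a constant number of rounds

Put $\theta=8/t_B<1$ and $\Lambda=4(B/\theta)^{A+2}$.

**Lemma 6.** Suppose $\Delta\ge A+1$ and $L\Lambda\theta^\Delta\le1/2$. If each class starts with at most $\alpha n$ wrong symbols, then all symbols are right after $L\Delta+\lceil\log_{1/\theta}n\rceil$ rounds.

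*Proof.* We omit the superscript $c$ when the class is fixed.

*Step 1: every vertex with work to do makes a request.* For $j>j_c$, let $X_j$ be the set of vertices in $V_j$ where serving $c$ in round $j$ would change something. We show by induction that $X_j\subseteq U_j$. This is immediate for $j\le j_c+A+1$.

If a vertex is outside $X_{j-2}$ and has no neighbor in $X_{j-1}$, its symbols do not change in those two rounds. Hence, for $j\ge j_c+3$,
$$X_j\subseteq X_{j-2}\cup\Gamma(X_{j-1}).\tag{5}$$
Let $j\ge j_c+A+2$ and $i=j-A$. By induction, each vertex of $X_{i-1}$ or $X_i$ requested $c$ in its round. It either refused $c$ or changed a symbol, so it flagged an edge. Therefore $X_i\subseteq F_i$ and $X_{i-1}\subseteq\Gamma(F_i)$. Since $S\subseteq\Gamma^2(S)$ for every $S$, repeated use of (5) gives $X_{i+d}\subseteq\Gamma^d(F_i)$ for all $d\ge0$. Taking $d=A$ completes the induction.

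*Step 2: errors and requests decay together.* Let $S_j$ be the set of vertices in $V_j$ that touch a wrong class-$c$ symbol at the end of round $j$, where round zero means the initial state. Let $Z_j$ be the set of vertices that refuse $c$ in round $j$. Put $\sigma_j=\alpha n\theta^{j-j_c}$. We prove by induction on $c$ that
$$|Z_j|\le\sigma_j/2\quad(j>j_c),\qquad |S_j|\le\sigma_j\quad(j\ge j_c),\qquad |U_j|\le\Lambda\sigma_j\quad(j\ge j_c+A+2).\tag{6}$$

A vertex refuses $c$ only if it requests some $c'<c$. If $j>j_c$, then $j\ge j_{c'}+A+2$ and $\sigma_j^{c'}\le\theta^\Delta\sigma_j^c$. The third bound for the earlier classes gives
$$|Z_j|\le L\Lambda\theta^\Delta\sigma_j\le\sigma_j/2.$$
For $c=1$ there are no refusals.

The second bound holds at $j=j_c$ by hypothesis. For $j>j_c$, consider a vertex of $V_j\setminus Z_j$ with at most $t_B$ edges to $S_{j-1}$. It sees at most $t_B$ wrong symbols, so service would make them all right. Either it serves $c$, or it does not request $c$. In the latter case Step 1 shows that service would change nothing, so its symbols are already right. In both cases it lies outside $S_j$. By Lemma 4 and induction on $j$,
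$$|S_j|\le\frac4{t_B}|S_{j-1}|+|Z_j|\le\frac\theta2\sigma_{j-1}+\frac12\sigma_j=\sigma_j.$$

Finally, a vertex that changes a symbol must have seen a wrong one, so it lies in $\Gamma(S_{j-1})$. Round $j$ therefore flags at most $B(B\sigma_{j-1}+\sigma_j/2)\le2B^2\sigma_{j-1}$ edges. It follows that $|F_j|\le4B^2\sigma_{j-2}$ for $j\ge j_c+2$, and so
$$|U_j|\le4B^{A+2}\sigma_{j-A-2}=\Lambda\sigma_j$$
for $j\ge j_c+A+2$. This proves (6). After the stated number of rounds, $\sigma_j<1$ for every class. ∎

### C. Almost all PEs can be shift registers

*Proof of Theorem 3.* We prove the theorem with $4\epsilon$ in place of $\epsilon$. Choose $\rho>0$ with $R<(1-2\rho)C$, and obtain $\delta$, $K$ and $s$ from Lemma 5. Enlarge $s$, if necessary, to cover the constant-memory helpers used below. Choose $A$ so that
$$(A+1)(1+\epsilon)<(A-1)(1+2\epsilon).\tag{7}$$
We will choose $L$ next, and then $B$. A round lasts $T=\lceil(1+2\epsilon)\log_\lambda B\rceil$ iterations. Until $L$ is chosen, implied constants are independent of $L$, $B$ and $n$.

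*Storage.* Each edge of $G$ has $L$ loops of $L$ cells. The $c$th cell of the $f$th loop holds bit $f$ of the class-$c$ symbol. Each loop is closed through a *head* made of $O(1)$ helpers. A full rotation takes $O(L)$ iterations and carries every bit past the head. The $f$th head is connected to the $f$th corrector at each endpoint of the edge.

*Service.* Each edge has a controller, which starts a round knowing the $L$ request bits of its active endpoint. It selects the smallest requested class, so all edges at that endpoint select the same one. During one rotation it signals the heads as this class passes. The heads send the selected bits to the correctors, and write back the results during a second rotation. If no class is requested, nothing is written.

An OR tree tells the controller whether the symbol changed. The controller then forms its $L$ flags and keeps them for the next round. Shift registers and binary trees implement all this with $O(L)$ helpers. The time used is at most $(1+\epsilon)\log_\lambda B+O(L)$.

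*Requests.* For each class and each parity of $j$, build a chain of $A+1$ layers of flooders. Layer $d$, for $0\le d\le A$, has one flooder for each vertex of $V_{j+d}$, with one input and one output for each edge at that vertex. Consecutive layers are joined edge by edge.

At the end of round $j$, each edge tells layer $0$ whether it was flagged in round $j-1$ or $j$. By induction on $d$, layer $d$ tells each edge whether its endpoint in $V_{j+d}$ belongs to $\Gamma^d(F_j^c)$. The last layer therefore produces the requests for round $j+A$.

Since $\lambda\le\zeta-1$, each layer takes at most $(1+\epsilon)\log_\lambda B+O(1)$ iterations. For large $B$ this is less than a round. A layer is used once every two rounds, so its uses do not overlap. There are $A-1$ full rounds between rounds $j$ and $j+A$, so (7) ensures that the requests arrive in time when $B$ is large. The controller buffers early arrivals, using at most $A$ bits per class.

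*Counting helpers.* Per edge of $G$, the correctors use at most $2KL$ helpers. The heads, controller and flooders use $O(L)$ more. The total is at most $K_1L$, where $K_1$ does not depend on $L$, $B$ or $n$. The same edge has $L^2$ cells.

Fix $L\ge2K_1/\eta$. Then fix $B$ so large that service fits in a round, requests arrive in time, $t_B>8$, and
$$\frac{T}{\ln(t_B/8)}\le\frac{1+3\epsilon}{\ln\lambda}.\tag{8}$$
Finally, fix $\Delta$ as required by Lemma 6.

*Reaching the rate $R$.* We use concatenation [19]. Put $p_0=\alpha/(2BL^2)$. By the channel coding theorem there is an inner block code with $k_0$ message bits and length $m_0\ge k_0$, where $L$ divides $k_0$, the rate $k_0/m_0$ is at least $R/(1-2\rho)$, and the maximal error probability is at most $p_0$. Divide the $nBL^2$ outer bits into blocks of $k_0$ bits, each made of whole loops, and encode each block. The overall length is $m=nBL^2m_0/k_0$, and the rate is at least $R$.

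Given the transmitted word, inner blocks fail independently. By Hoeffding's inequality, the fraction that fail exceeds $2p_0$ with probability at most $e^{-\beta m}$, where $\beta=2p_0^2/m_0$. Otherwise at most $2p_0nBL^2=\alpha n$ outer bits are wrong, and Lemma 6 corrects all of them.

The inner decoder computes a fixed Boolean function. With serial input and output buffers, it can be built from some number $K_2$ of constant-memory helpers. Fix an integer $g\ge2K_2/\eta$. Thread the cells of each group of $g$ inner blocks into a long ring that passes through one inner decoder. The first $k_0$ cells of each block are the cells of its loops, placed consecutively, and the heads switch between the long ring and the loops.

Before round 1, the ring rotates and the inner decoder processes its blocks in turn. It overwrites the first $k_0$ cells of each block with the decoded bits. This takes a time independent of $n$ and adds at most $\eta m/2$ helpers, so there are at most $\eta m$ helpers in all. Every cell still has two wires.

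Let $n$ range over the multiples of $gk_0$, so that $m$ ranges over the multiples of a fixed $m_1$. Encode the linear code $\mathcal T$ systematically. The cells at its information positions are then the message PEs. By Lemma 6 and (8),
$$l\le T\log_{t_B/8}n+O(1)\le(1+4\epsilon)\log_\lambda m$$
for large $m$, where the $O(1)$ term is independent of $n$. ∎

### D. Attained decoding power and total power

*Proof of the upper bounds in Theorems 1 and 2.* Fix $Q$ and $\epsilon$, obtain $s$ from Theorem 3, and take $\eta=\epsilon E_{node}/E(s,Q)$. Choose the least admissible $m$ with $e^{-\beta m}\le P_e$. Then $\ln m=\ln\ln(1/P_e)+O(1)$, and
$$\mathcal E\le\Big(1+\eta\frac{E(s,Q)}{E_{node}}\Big)l\le(1+\epsilon)^2\,\frac{\ln\ln(1/P_e)+O(1)}{\ln\lambda(Q,\zeta)}.$$
Cells have two wires, so the decoder has free ports. Letting $P_e\to0$ and then $\epsilon\to0$ proves Theorem 2. Since $\mathcal E^*\le\mathcal E_Q^*$ for every $Q$, letting $Q\to\infty$ in (2) proves Theorem 1. ∎

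What if the transmit power is also optimized? Consider the hard-decision Gaussian channel of [3] at a fixed rate $0<R<1$, for which $\ln(1/w)=O(1+P_T)$. A system with total power $O(\ln\ln(1/P_e))$ has both $P_T$ and $l$ at most of that order. The denominator of (3) is then $O(\ln\ln(1/P_e))$, and Lemma 1 still gives (1). The minimum total power is therefore
$$(1+o(1))\,\gamma\log_{\zeta-1}\ln(1/P_e).$$
By Theorem 1, this is attained at every fixed transmit power above the Shannon limit of that channel.

## V. Discussions and conclusions

The bound of [3] counts only the PEs that hold channel outputs, and it assumes that reliability grows as fast as the neighborhoods do. For the channels considered here, neither simplification affects the leading term. Helpers can be shared until their cost is negligible, and restorers with wide enough messages come arbitrarily close to the full growth rate.

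The tradeoff between transmit and decoding power found in [3] consequently lies in the lower-order terms. At a fixed rate, moving the transmit power to any fixed value closer to the Shannon limit leaves the leading constant unchanged. For decoders with free ports, this remains true even with one-bit messages.

We have not evaluated $\lambda(Q,\zeta)$ beyond the bounds (2). The free-port assumption is used only for the converse in Theorem 2. Without it, our results place the lower and upper limits of the normalized $Q$-ary energy between $1/\ln(\zeta-1)$ and $1/\ln\lambda(Q,\zeta)$. The gaps in Section II-E are achievable in either case.

The results are asymptotic. The additive constants in the construction are very large, and they depend on the gap to capacity and on the price function. The model also leaves out the energy of wires, of encoding, and of supplying the fixed schedule to the PEs. Whether staggered sharing saves energy at practical error probabilities, once those costs are included, requires a different analysis.
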